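\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern,microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corl}[theorem]{Corollary}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ms}{ms}
\DeclareMathOperator{\fc}{fc}
\DeclareMathOperator{\fair}{fair}
\DeclareMathOperator{\sdp}{sdp}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\begin{center}
\textbf{\Large The approximation threshold of the unweighted\\[2mm] gauge dual of MAX 2-SAT}
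\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The unweighted gauge dual of \textsc{max 2-sat} asks for a minimum fractional cover of the clauses of a formula by truth assignments. We prove that its semidefinite relaxation with triangle inequalities has integrality gap exactly $1/\beta$, where $\beta\approx 0.94394$ is the constant of Khot, Kindler, Mossel and O'Donnell for balanced instances, and we give a randomized algorithm whose factor is arbitrarily close to $1/\beta$. The best previous factor was about $1/0.94017$, which is optimal for weighted covers under the Unique Games Conjecture. Assuming that conjecture and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show that $1/\beta$ cannot be improved. Under the same assumptions, the basic semidefinite relaxation optimally approximates the unweighted fractional cover number of every constraint satisfaction problem with a finite language.
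\end{abstract}

\section{Introduction}\label{sec:intro}

Let $F$ be a nonempty set of clauses on a set $X$ of Boolean variables, each with one or two literals. We write a unit clause $\ell$ as $\ell\vee\ell$. The \textsc{max 2-sat} problem asks for the largest number $\ms(F)$ of clauses satisfied by a single assignment. Its gauge (or antiblocking) dual, evaluated at unit weights, is the \emph{fractional cover number}
\begin{equation}\label{eq:fc}
\fc(F):=\min\Big\{\sum_x y_x \;:\; y\in\R_+^{\{0,1\}^X},\ \sum_{x\text{ satisfies }C}y_x\ge 1\ \text{ for all } C\in F\Big\}.
\end{equation}
Scaling $y$ to a probability distribution $\mathcal D$ on assignments gives
\begin{equation}\label{eq:fair}
\fair(F):=\frac1{\fc(F)}=\max_{\mathcal D}\ \min_{C\in F}\ \Pr_{x\sim\mathcal D}[x\text{ satisfies }C],
\end{equation}
so \eqref{eq:fc} is also the maximin-fair version of \textsc{max 2-sat} (see \cite{STE} for this point of view).

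In the standard semidefinite program (\textsc{sdp}), a feasible solution consists of a unit vector $v_0$, which stands for the value false, and unit vectors $v_\ell=-v_{\bar\ell}$ for the literals. For each clause $C=\ell\vee\ell'$ these must satisfy the four triangle inequalities $\ip{v_0\pm v_\ell}{v_0\pm v_{\ell'}}\ge0$, and the clause receives the value
\[
\val(C):=1-\tfrac14\ip{v_0+v_\ell}{v_0+v_{\ell'}}.
\]
Maximizing over feasible solutions, we put
\begin{equation}\label{eq:sdp}
\sigma(F):=\max\sum_{C\in F}\val(C),\qquad \sdp(F):=\max\min_{C\in F}\val(C),\qquad \sigma^\circ(F):=\frac1{\sdp(F)}.
\end{equation}
Then $\sigma^\circ$ is the gauge dual of $\sigma$ at unit weights, and we have $\ms(F)\le\sigma(F)$, $\sigma^\circ(F)\le\fc(F)$ and $|F|\le\sigma(F)\sigma^\circ(F)$.

The primal problem is well understood. After the work of Goemans and Williamson \cite{GW} and of Feige and Goemans \cite{FG}, Lewin, Livnat and Zwick \cite{LLZ} obtained the ratio $\beta_{\mathrm{LLZ}}\approx0.94017$. Khot, Kindler, Mossel and O'Donnell \cite{KKMO} considered balanced instances, in which every variable occurs positively and negatively with equal weight. There the relevant constant is
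\begin{equation}\label{eq:beta}
\beta:=\min_{0\le\eps\le1/2}\frac{1-\frac1{2\pi}\arccos(1-4\eps)}{1-\eps}\approx0.943943,
\end{equation}
and they conjectured that balanced instances are the hardest. Austrin \cite{Austrin} refuted this under the Unique Games Conjecture (\textsc{ugc}). His result and the interval-arithmetic analysis of Brakensiek, Huang and Zwick \cite{BHZ} show that, under the \textsc{ugc}, the threshold is $\beta_{\mathrm{LLZ}}$.

On the dual side, Benedetto Proen\c{c}a, de Carli Silva, Sato and Tun\c{c}el \cite{BCST} introduced the weighted version of \eqref{eq:fc}, in which each clause has its own demand. They approximate it within any factor above $1/\beta_{\mathrm{LLZ}}\approx1.0636$, which is tight under the \textsc{ugc}. Assump\c{c}\~ao and Coutinho \cite{AC} work instead with gauge duals at unit weights. They evaluate semidefinite relaxations of \textsc{maxcut}, of \textsc{max 2-sat} and of their duals on highly regular instances, and they close by asking about the approximation of the gauge dual of \textsc{max 2-sat}.

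Since gauge duality preserves approximation factors, one might expect the answer to be $1/\beta_{\mathrm{LLZ}}$ again. We show that at unit weights it is $1/\beta\approx1.0594$. In other words, the prediction of \cite{KKMO}, which fails for \textsc{max 2-sat}, is correct for its unweighted dual. Austrin's hard instances mix clauses with different \textsc{sdp} values, whereas in \eqref{eq:fair} only the smallest value matters, and the rounding can be tuned to it. Our results are the following:
\begin{itemize}
\item In Section \ref{sec:round}, we prove that $\fc(F)\le\sigma^\circ(F)/\beta$ for every $F$, with a corresponding algorithm (Theorem \ref{thm:main}). We also prove that if $\sdp(F)\ge1-\eps$ and $0<\eps\le1/12$, then some random assignment violates each clause with probability at most $\arccos(1-4\eps)/(2\pi)$. The proof turns the analysis of a rotated hyperplane rounding into an algebraic inequality, and its numerical steps can be checked with a pocket calculator;
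\item In Section \ref{sec:regular}, we deduce the primal bound $\ms(F)\ge\beta\,\sigma(F)$ for formulas whose clauses come from one class of a coherent configuration compatible with negation;
\item In Section \ref{sec:opt}, we show that both bounds of the first item are tight (Theorem \ref{thm:gap}). Assuming the \textsc{ugc} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no polynomial-time algorithm has a factor below $1/\beta$. This follows from an analogue of Raghavendra's theorem \cite{Rag} for unweighted fractional covers, valid for every finite constraint language (Theorem \ref{thm:hard}). The difficulty here is that completeness must hold for every constraint, and not only on average.
\end{itemize}

\section{Constraint satisfaction and Gaussian tools}\label{sec:prelim}

The material in this section is needed only in Section \ref{sec:opt}. Let $\Gamma$ be a finite set of relations of arity at most $k$ on $[q]=\{1,\dots,q\}$. An instance $I$ of $\mathrm{CSP}(\Gamma)$ is a nonempty finite family of constraints $C$, each applying a relation of $\Gamma$ to a tuple of variables. We write $S_C$ for the set of these variables, and we assume that each constraint is satisfiable on its own. The parameters $\fc(I)$ and $\fair(I)$ are defined by \eqref{eq:fc} and \eqref{eq:fair}, and the uniform distribution gives $\fair(I)\ge q^{-k}$.

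A solution of the \emph{basic} \textsc{sdp} consists of distributions $p_C$ on $[q]^{S_C}$, whose marginal $p_y$ at a variable $y$ does not depend on $C$, and of vectors $u_{y,a}$ such that
\[
\ip{u_{y,a}}{u_{y',b}}=\operatorname{Cov}_{x\sim p_C}\big(\mathbf 1[x_y=a],\mathbf 1[x_{y'}=b]\big)\qquad(y,y'\in S_C,\ a,b\in[q]).
\]
We let $\sdp(I)$ be the maximum of $\min_C\Pr_{p_C}[C\text{ is satisfied}]$. For a formula this agrees with \eqref{eq:sdp}, since the four numbers $\frac14\ip{v_0\pm v_\ell}{v_0\pm v_{\ell'}}$ form the distribution $p_C$.

A \emph{unique game} is a bipartite multigraph with parts $U,V$ and a permutation $\pi_{uv}$ of $[R]$ on each edge. Its value is the largest fraction of edges with $\pi_{uv}(\Lambda(u))=\Lambda(v)$, over all labelings $\Lambda:U\cup V\to[R]$. The \textsc{ugc} \cite{Khot} states that for every $\xi>0$ there is an $R$ for which it is NP-hard to distinguish value at least $1-\xi$ from value at most $\xi$. A proof appears in the recent preprint \cite{UGT}. We keep the statement as an explicit hypothesis, and we use nothing about its proof.

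Let $(\Omega,p)$ be a finite probability space and let $f:\Omega^n\to\R^d$. The influence $\Inf_i f$ is the expected variance of $f$ in coordinate $i$, summed over the $d$ components. It is convex in $f$, and it does not increase when other coordinates are averaged out. Let $\mathcal T$ be the noise operator that resamples each coordinate independently with probability $\gamma$. If $f$ takes values in the unit ball, then $\sum_i\Inf_i\mathcal Tf\le1/\gamma$. We use two standard theorems.

\medskip\noindent\emph{Invariance principle} (\cite{Mossel}, \cite[Sec.~3]{IM}). Given $(\Omega,p)$, a Lipschitz function $\Psi:\R^d\to\R$ and $\gamma>0$, there is a $\tau>0$ with the following property. Let $n$ be arbitrary, let $f:\Omega^n\to[0,1]^d$, and suppose that all influences of $\mathcal Tf$ are at most $\tau$. Expand $\mathcal Tf$ as a multilinear polynomial, using in each coordinate an orthonormal basis of the functions of mean zero. Then replacing these basis functions by independent standard Gaussians changes $\E\,\Psi(\mathcal Tf)$ by at most $\gamma$.

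\medskip\noindent\emph{Borell's inequality} (\cite{Borell}; see \cite{OW} for this form). If $Z,Z'$ are jointly Gaussian standard vectors in $\R^d$ with cross-covariance $-\rho I$, where $0<\rho<1$, then every measurable $f:\R^d\to\{\pm1\}$ satisfies $\Pr[f(Z)=f(Z')]\ge\arccos(\rho)/\pi$.

\section{Fractional covers of formulas}\label{sec:round}

\subsection{Rotations}

Fix a feasible solution in which every clause has value at least $1-e/2$, where $e>0$. Write
\[
v_\ell=a_\ell v_0+\sqrt{1-a_\ell^2}\;u_\ell,
\]
where $u_\ell=-u_{\bar\ell}$ is a unit vector orthogonal to $v_0$, chosen arbitrarily if $|a_\ell|=1$. Consider a clause $\ell\vee\ell'$, and put $a=a_\ell$ and $b=a_{\ell'}$. Its value and one triangle inequality give
\[
1+a+b+\ip{v_\ell}{v_{\ell'}}\le2e\qquad\text{and}\qquad 1-a-b+\ip{v_\ell}{v_{\ell'}}\ge0.
\]
It follows that $a+b\le e$ and, when $|a|,|b|<1$, that
\begin{equation}\label{eq:G}
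\frac{1-\ip{u_\ell}{u_{\ell'}}}2\ \ge\ G_e(a,b):=\frac12+\frac{(1+a)(1+b)-2e}{2\sqrt{(1-a^2)(1-b^2)}}.
\end{equation}
The function $G_e(a,b)$ is nondecreasing in $a$ whenever $b\ge e-1$, because
\begin{equation}\label{eq:mono}
\frac{(1+a)(1+b)-2e}{\sqrt{1-a^2}}=(1+b-e)\sqrt{\frac{1+a}{1-a}}-e\sqrt{\frac{1-a}{1+a}}.
\end{equation}

Following Feige and Goemans \cite{FG}, we rotate each vector in the plane that it spans with $v_0$, and then cut by a random hyperplane. The rotation will depend on $e$, as the roundings in \cite{Zwick,CMM} for nearly satisfiable formulas do. Let $0<\mu<1$, let $\omega=\arccos\sqrt\mu$, and let $t:[-1,1]\to[-1,1]$ be odd. Put
\[
\phi_\ell=\arctan\big(t(a_\ell)\cot\omega\big),\qquad w_\ell=\sin\phi_\ell\;v_0+\cos\phi_\ell\;u_\ell .
\]
The \emph{$(\mu,t)$-rounding} draws a uniformly random hyperplane through the origin and makes $\ell$ false if $w_\ell$ lies on the same side as $v_0$. This defines an assignment because $w_{\bar\ell}=-w_\ell$. With this parametrization, the analysis involves no inverse trigonometric functions.

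\begin{lemma}\label{lem:rot}
If a clause $\ell\vee\ell'$ satisfies
\begin{equation}\label{eq:key}
\mu\,(1+t(a_\ell))(1+t(a_{\ell'}))\le\frac{1-\ip{u_\ell}{u_{\ell'}}}2,
\end{equation}
then the $(\mu,t)$-rounding violates it with probability at most $\omega/\pi$.
\end{lemma}
\begin{proof}
Write $\phi,\phi'$ for the two angles, and let $\theta$ be the angle between $w_\ell$ and $-w_{\ell'}$. The pairwise angles of $v_0,w_\ell,w_{\ell'}$ are $\pi/2-\phi$, $\pi/2-\phi'$ and $\pi-\theta$. A hyperplane separates either none or two of these three pairs, so the clause is violated with probability
\[
1-\frac{(\pi/2-\phi)+(\pi/2-\phi')+(\pi-\theta)}{2\pi}=\frac{\theta+\phi+\phi'}{2\pi}.
\]
We have $\sqrt\mu\,(1+t(a_\ell))\cos\phi=\cos(\omega-\phi)$, and likewise for $\ell'$. Hence \eqref{eq:key} gives
\begin{align*}
\cos\theta&=-\sin\phi\sin\phi'-\cos\phi\cos\phi'\,\ip{u_\ell}{u_{\ell'}}\\
&\ge2\cos(\omega-\phi)\cos(\omega-\phi')-\cos(\phi-\phi')=\cos(2\omega-\phi-\phi').
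\end{align*}
Thus $\theta\le|2\omega-\phi-\phi'|$. The spherical triangle inequality for $v_0,w_\ell,-w_{\ell'}$ gives $\theta\ge\phi+\phi'>\phi+\phi'-2\omega$. Therefore $\theta\le2\omega-\phi-\phi'$, as required.
\end{proof}

Call $(\mu,t)$ \emph{admissible for $e$} if $t(a)=-1$ for all $a\le e-1$, and
\begin{equation}\label{eq:adm}
\mu\,(1+t(a))(1+t(b))\le G_e(a,b)\quad\text{whenever } a+b\le e\text{ and }t(a),t(b)>-1.
\end{equation}
All pairs in \eqref{eq:adm} have $e-1<a,b<1$, so the right side is defined. Inequality \eqref{eq:key} is trivial when its left side vanishes. By \eqref{eq:G}, the rounding given by an admissible pair therefore violates every clause with probability at most $\arccos(\sqrt\mu)/\pi$.

\subsection{A family of admissible pairs}

Our rotation rescales the $v_0$-component of each vector by a common factor, and is cut off near $\pm v_0$. Let $T(a):=a/\sqrt{1-a^2}$. Given parameters
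\begin{equation}\label{eq:par}
\tfrac14\le\mu\le1-e,\qquad\lambda\ge1,\qquad e/2<h\le1-e,
\end{equation}
put $\kappa=\lambda/(2\mu)$ and $\nu=\mu\kappa^2=\lambda^2/(4\mu)$. Define $h_0$ by $\kappa T(h_0)=1$, let $h_1=\min\{h,h_0\}$, and set
\[
t(a)=\begin{cases}\kappa T(a)&\text{if }|a|<h_1,\\ \sgn(a)&\text{otherwise.}\end{cases}
\]
This function is continuous if $h\ge h_0$, and has jumps at $\pm h$ otherwise.

\begin{lemma}\label{lem:crit}
The pair $(\mu,t)$ is admissible for $e$ if the following hold:
\begin{enumerate}
\item[(i)] $Q(x):=1-e-\mu-(\lambda-1)x+(\mu-\nu)x^2\ge0$ for $0\le x\le e/2$;
\item[(ii)] $\mu(1+s^2)+\nu(1-s^2)\ge1+\lambda s/(1+z)$ whenever $\sqrt{e(2-e)}\le z\le1$ and $0\le s\le e/(2z)$;
\item[(iii)] either $h\ge h_0$, or the following three numbers are nonnegative:
\begin{align*}
E_1&:=2\sqrt{\mu(1-e-h)}+\lambda h-2\mu\sqrt{1-h^2},\\
E_2&:=\tfrac12+\tfrac12\sqrt{(1-e)/(2-e)}+\lambda T(h-e)-2\mu,\\
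E_3&:=2\lambda+(4\mu-1)T(h-e)-\sqrt{(2-e)/e}.
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
Since $h_1\le1-e$, we have $t(a)=-1$ for $a\le e-1$. We first show that
\begin{equation}\label{eq:inner}
\mu(1+\kappa T(a))(1+\kappa T(b))\le G_e(a,b)\qquad\text{if } |a|,|b|\le h_1\text{ and }a+b\le e.
\end{equation}
Let $\alpha=\arcsin a$, $\alpha'=\arcsin b$, $s=\sin\frac{\alpha+\alpha'}2$ and $z=\cos\frac{\alpha-\alpha'}2$. Then
\[
a+b=2sz,\qquad ab=s^2+z^2-1,\qquad\cos\alpha\cos\alpha'=z^2-s^2,
\]
and we have $|s|\le h_1$ and $z\ge\sqrt{1-h_1^2}\ge\sqrt{e(2-e)}$. The right side of \eqref{eq:inner} minus its left side, multiplied by $\cos\alpha\cos\alpha'$, equals
\[
\Phi=1-e-\mu+sz-\lambda s\sqrt{1-s^2}+(\mu-\nu)s^2+(\mu+\nu-1)(1-z^2).
\]
If $s\ge0$, then $0\le sz\le e/2$, and (i) and (ii) give
\[
\Phi\ \ge\ Q(sz)+(1-z^2)\Big(\mu(1+s^2)+\nu(1-s^2)-1-\frac{\lambda s}{1+z}\Big)\ \ge\ 0 .
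\]
Suppose that $s=-x<0$. Condition (ii) at $s=0$ gives $\mu+\nu\ge1$, and $sz\ge s$, so
\[
\Phi\ge f(x):=1-e-x-\mu\big(\sqrt{1-x^2}-\kappa x\big)^2 .
\]
By \eqref{eq:par}, the function
\[
\frac{f(x)}{x^2}=\frac{1-e-\mu}{x^2}+\frac{\lambda-1}x-\frac{\lambda x}{1+\sqrt{1-x^2}}+\mu-\nu
\]
is decreasing, so it suffices that $f(h_1)\ge0$. If $h_1=h_0$, then $f(h_1)=1-e-h_1\ge0$. Otherwise $h_1=h$ and $\sqrt{1-h^2}-\kappa h>0$, and then $f(h)\ge0$ is equivalent to $E_1\ge0$. This proves \eqref{eq:inner}.

Now let $a\ge b$ be as in \eqref{eq:adm}, so that $b>-h_1$. Only the case $a\ge h_1$ remains. If $h_1=h_0$, replace $a$ by $h_0$ and $b$ by $\min\{b,h_0\}$. This does not change the values of $t$, and by \eqref{eq:mono} it does not increase $G_e$, so \eqref{eq:inner} applies.

If $h_1=h<h_0$, then $-h<b\le e-h<h$, and by \eqref{eq:mono} it suffices to show that $2\mu+\lambda T(b)\le G_e(h,b)$. This is equivalent to
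\[
(4\mu-1)\sqrt{1-b^2}+2\lambda b-(1+b)\sqrt{\frac{1+h}{1-h}}+\frac{2e}{\sqrt{1-h^2}}\le0 .
\]
For $b\le e-h$ the derivative of the left side in $b$ is at least $E_3\ge0$, so we may take $b=e-h$. Then $hb\ge(1-e)(2e-1)$ by \eqref{eq:par}, and
\[
G_e(h,b)=\frac12+\frac12\sqrt{\frac{1-e+hb}{1+e+hb}}\ \ge\ \frac12+\frac12\sqrt{\frac{1-e}{2-e}} .
\]
The required inequality now follows from $E_2\ge0$.
\end{proof}

The minimum in \eqref{eq:beta} is attained at $2\eps\approx0.131$, and near this point the choice $\mu=1-e$, $\lambda=1$ will work. For larger $e$ we have a little slack, which we spend on the cutoff. For $0<e\le0.59$, the inequality $1-\arccos(\sqrt\mu)/\pi\ge\beta(1-e/2)$ is equivalent to
\[
\mu\ge M(e):=\cos^2\big(\pi(1-\beta+\beta e/2)\big).
\]
In particular, \eqref{eq:beta} gives $1-e\ge M(e)$ in this range.

\begin{lemma}\label{lem:par}
For every $0<e\le0.59$ there is an admissible pair $(\mu,t)$ with $\mu\ge M(e)$. If $e\le0.17$, we may take $\mu=1-e$.
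\end{lemma}
\begin{proof}
For $e<0.13$, take $\mu=h=1-e$ and $\lambda=1$. For $0.13\le e\le0.59$, take $h=0.993-e$, and obtain $\mu$ and $\lambda$ by linear interpolation between consecutive rows of the table below. The fourth column contains upper bounds, and the last four contain lower bounds. The minimum of $Q$ is taken over the enlarged interval $0\le x\le e/2+0.02$.
\[
\begin{array}{ccc|c|cccc}
e&\mu&\lambda&M(e)&\min Q&E_1&E_2&E_3\\\hline
0.13&0.870&1.00&0.8700&0&0.139&0.178&0.87\\
0.17&0.830&1.00&0.8277&0&0.032&0.038&0.71\\
0.21&0.782&1.09&0.7807&0.002&0.028&0.030&0.74\\
0.25&0.731&1.16&0.7297&0.001&0.026&0.022&0.76\\
0.29&0.677&1.21&0.6756&0.002&0.025&0.016&0.76\\
0.33&0.620&1.25&0.6189&0.003&0.032&0.018&0.77\\
0.37&0.562&1.28&0.5606&0.003&0.043&0.021&0.78\\
0.41&0.503&1.28&0.5015&0.008&0.047&0.023&0.76\\
0.45&0.444&1.28&0.4423&0.008&0.060&0.029&0.77\\
0.49&0.385&1.24&0.3839&0.018&0.061&0.036&0.73\\
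0.53&0.329&1.20&0.3272&0.021&0.068&0.044&0.71\\
0.57&0.274&1.15&0.2729&0.023&0.077&0.055&0.70\\
0.59&0.250&1.15&0.2469&0.006&0.089&0.050&0.75
\end{array}
\]
These parameters satisfy \eqref{eq:par}. To pass between rows we use the following fact: on a segment of length at most $0.04$, a function whose second derivative is at most $K\ge0$ is at least its smaller endpoint value minus $K/5000$.

For $e\le0.17$ we have $\mu=1-e\ge M(e)$. From the second row on we have $\mu-M>0.001$ at the rows, and $(\mu-M)''\le\pi^2/2<5$ between them. Thus $\mu\ge M(e)$ throughout. It remains to check the conditions of Lemma \ref{lem:crit}.

\emph{Condition (i).} For $e\le0.17$ we have $Q(x)=(\mu-\nu)x^2\ge0$. On a later segment, fix $x\le e/2$. The function $\lambda^2/(4\mu)$ is jointly convex, so $Q(x)$ is concave along the segment. It is nonnegative at both ends by the table, since the interval for $x$ was enlarged.

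\emph{Condition (ii).} The pairs $(s,z)$ in question satisfy
\[
s^2\le\frac e{4(2-e)},\qquad\frac s{1+z}\le\frac1{2\big(2-e+\sqrt{(2-e)/e}\big)},
\]
and both bounds increase with $e$. Let $B=\mu(1+s^2)+\nu(1-s^2)$. We use the inequality of arithmetic and geometric means in three ranges:
\begin{itemize}
\item If $e\le0.29$, then $\nu\le\mu$ and $s/(1+z)\le0.121$, and
\[B\ge\mu+\nu\ge\tfrac23\lambda+\tfrac59\mu\ge1+0.121\lambda;\]
\item If $0.29\le e\le0.49$, then $s^2\le0.082$ and $s/(1+z)\le0.154$, and
\[B\ge\lambda\sqrt{1-s^4}\ge0.99\lambda\ge1+0.154\lambda;\]
\item If $0.49\le e\le0.59$, then $s^2\le0.105$ and $s/(1+z)\le0.17$, and
\[B\ge\mu+0.895\,\nu\ge\mu+0.895(2\lambda-4\mu)\ge1+0.17\lambda.\]
\end{itemize}
In each case the last inequality is linear in $(\mu,\lambda)$ and holds at the relevant rows. The first also holds for $\lambda=1$ and $\mu\ge0.87$.

\emph{Condition (iii).} For $e<0.13$ we have $\kappa T(h)=1/(2\sqrt{e(2-e)})>1$, so $h\ge h_0$. On the segments of the table we have $|\mu'|\le1.5$, $|\lambda'|\le2.25$ and $\sqrt{1-h^2}\ge1/2$. The functions $\sqrt{\mu}$, $\sqrt{(1-e)/(2-e)}$ and $-\sqrt{(2-e)/e}$ are concave on each segment. With $T'$ and $T''$ evaluated at $h-e$, we therefore get
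\begin{align*}
E_1''&\le2|\lambda'|+4|\mu'|\,T(h)+2\mu(1-h^2)^{-3/2},\\
E_2''&\le4\lambda|T''|+4|\lambda'|\,T',\\
E_3''&\le4(4\mu-1)|T''|+16|\mu'|\,T'.
\end{align*}
On the first segment, $\lambda=1$ is constant, $T'\le3.2$ and $|T''|\le15.2$. On the others, $|h-e|\le0.653$, so $T'\le2.31$ and $|T''|\le7.9$. Hence $E_1''\le31$, $E_2''\le62$ and $E_3''\le230$. The losses between rows are at most $0.007$, $0.013$ and $0.05$, respectively, and these are smaller than all entries of the corresponding columns.
\end{proof}

We can now prove the main result of this section. For large $e$ we use the biased coins with probabilities $(\sqrt5-1)/2$ and $2/3$ that underlie the bounds of Lieberherr and Specker \cite{LS}; see also \cite{Yann}.

\begin{theorem}\label{thm:main}
Every formula $F$ with at most two literals per clause satisfies
\[
\sigma^\circ(F)\le\fc(F)\le\frac{\sigma^\circ(F)}\beta .
\]
Moreover, if $\sdp(F)\ge1-\eps$ with $0<\eps\le1/12$, then
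\begin{equation}\label{eq:curve}
\fair(F)\ge1-\frac{\arccos(1-4\eps)}{2\pi}.
\end{equation}
For each fixed $\delta>0$, a randomized polynomial-time algorithm finds, with high probability, a fractional cover of weight at most $(1/\beta+\delta)\fc(F)$.
\end{theorem}
\begin{proof}
Inequality \eqref{eq:curve} follows from Lemmas \ref{lem:rot} and \ref{lem:par} with $e=2\eps$ and $\mu=1-e$, since $2\arccos\sqrt{1-2\eps}=\arccos(1-4\eps)$.

For the first claim, take a solution in which all clauses have value at least $1-e/2$, where $e>0$. We construct a random assignment that satisfies each clause with probability at least $\beta(1-e/2)$. The case $\sdp(F)=1$ then follows by letting $e\to0$. If $e\le0.59$, we use Lemmas \ref{lem:rot} and \ref{lem:par}. If $e\ge1$, we use the uniform assignment.

Suppose that $0.59<e<1$. Call a literal \emph{forced} if it forms a unit clause, \emph{opposed} if its negation does, and \emph{free} otherwise. Forced literals have $a_\ell\le e-1<0$ and opposed literals have $a_\ell\ge1-e>0$, so no literal is both. We set the free variables by independent fair coins, and treat the other variables as follows.

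If $e<2/3$, make each forced literal true independently with probability $2/3$. No clause has two opposed literals, since $2(1-e)>e$. Every clause is then satisfied with probability at least $2/3>0.705\,\beta$.

If $2/3\le e\le0.7$, apply the $(0.16,\sgn)$-rounding to the variables that are not free. A forced literal is false with probability exactly $\arccos(0.4)/\pi$, which lies between $1/3$ and $0.37$. So every clause with a forced or a free literal fails with probability at most $0.37$. For a clause with two opposed literals, \eqref{eq:mono} gives
\[
G_e(a,b)\ge G_e(1-e,1-e)=\frac{2(1-e)}{1-(1-e)^2}\ge\frac{0.6}{0.91}>4\cdot0.16,
\]
and Lemma \ref{lem:rot} yields the same bound. This suffices because $0.63>2\beta/3$.

If $e>0.7$, make each forced literal true independently with probability $g=(\sqrt5-1)/2$. Since $g^2=1-g$, every clause is satisfied with probability at least $g>0.65\,\beta$.

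For the algorithm, solve the \textsc{sdp} to additive accuracy $\delta'$ and, as in \cite{BCST}, draw $O(\delta'^{-2}\log(2|F|))$ independent assignments from the rounding. By Hoeffding's inequality, with high probability each clause is satisfied by at least a fraction $\beta\sdp(F)-2\delta'$ of them. Give the samples equal weights, scaled so as to form a cover. As $\sdp(F)\ge\fair(F)\ge1/2$, a small enough $\delta'$ gives the stated factor.
\end{proof}

As $\eps\to0$, the loss in \eqref{eq:curve} is $(\sqrt2/\pi+o(1))\sqrt\eps$. For the average over the clauses, a loss of order $\sqrt\eps$ was obtained by Charikar, Makarychev and Makarychev \cite{CMM}.

\subsection{Highly regular formulas}\label{sec:regular}

The dual bound returns to the primal problem whenever $\sigma(F)\sigma^\circ(F)=|F|$. The projection argument that Assump\c{c}\~ao and Coutinho \cite{AC} use for cuts provides such formulas, and we refer to their paper for the terminology. If $F$ has no unit clauses, let $A_F$ be the adjacency matrix of the graph whose vertices are the literals and whose edges are the clauses.

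\begin{corl}\label{cor:regular}
Let $F$ have no unit clauses. Suppose that a coherent configuration on the literals has a class $A$ with $A_F=A$ or $A_F=A+A^T$, and that the pairs $(\ell,\bar\ell)$ form a union of classes. Then
\[
\sigma(F)\sigma^\circ(F)=|F|\qquad\text{and}\qquad\ms(F)\ge\beta\,\sigma(F).
\]
\end{corl}
\begin{proof}
Extend the configuration by a new one-point fiber $\{0\}$, joined to each old fiber by one class in each direction. Take the Gram matrix of an optimal solution for $\sigma(F)$ and average its entries over each class. This is the orthogonal projection onto a matrix $*$-algebra, so it preserves positive semidefiniteness \cite[Cor.~9.1]{BGSV}. The diagonal entries remain $1$, and the entries at $(\ell,\bar\ell)$ remain $-1$.

The class $A$ has constant row sums on one fiber and constant column sums on one fiber. So for each pair $(\ell,\ell')$ in $A$, the new entries at $(0,\ell)$, $(0,\ell')$ and $(\ell,\ell')$ are the averages of the old ones over the pairs of $A$. The triangle inequalities therefore persist, and every clause now has value $\sigma(F)/|F|$. This proves the equality. Finally, Theorem \ref{thm:main} gives $\ms(F)\ge|F|\fair(F)\ge\beta|F|\sdp(F)=\beta\,\sigma(F)$.
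\end{proof}

\section{Optimality}\label{sec:opt}

\subsection{The integrality gap}

The gap instances come from the spherical graphs of Feige and Schechtman \cite{FS}, with each edge encoded by two clauses as in \cite{KKMO}. They are balanced.

\begin{theorem}\label{thm:gap}
For all $0<\eps<1/4$ and $\delta>0$ there is a formula $F$ with
\[
\sdp(F)\ge1-\eps\qquad\text{and}\qquad\fair(F)\le1-\frac{\arccos(1-4\eps)}{2\pi}+\delta.
\]
Hence \eqref{eq:curve} is best possible, and $\sup_F\fc(F)/\sigma^\circ(F)=1/\beta$.
\end{theorem}
\begin{proof}
Let $\rho=1-4\eps$, and choose $\rho<\rho'<1$ with $\arccos\rho'\ge\arccos\rho-\delta$. The variables are the points of a fine finite net of the unit sphere in $\R^d$. Whenever $\ip xy\le-\rho$, call $xy$ an edge and include the clauses $x\vee y$ and $\bar x\vee\bar y$. Taking $v_x=x$, and $v_0$ orthogonal to $\R^d$, shows that $\sdp(F)\ge1-\eps$.

Let $Z,Z'$ be standard Gaussian vectors with cross-covariance $-\rho'I$, and let $x,y$ be the net points nearest to their directions. If $d$ is large and the net is fine, then $xy$ is an edge with probability at least $1-\delta$. By Borell's inequality, under any assignment $xy$ is an edge with equal truth values with probability at least $\arccos(\rho')/\pi-\delta$. So under any distribution on assignments, some edge has equal values with at least this probability. One of its two clauses fails at least half as often.

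The last assertion follows from Theorem \ref{thm:main} by taking the minimizer $\eps\approx0.0654$ of \eqref{eq:beta}.
\end{proof}

\subsection{A weighted instance}

We now convert any integrality gap into hardness. Raghavendra's reduction \cite{Rag} does not suffice by itself. A nearly satisfiable unique game may contain a small part of low value, and this part alone would determine the cover number. We take a power of his instance with additional resampling, a device similar to the one in \cite{RST}, so that a random walk quickly leaves the defective constraints. After random sparsification these constraints lie inside a forest, where they can be repaired.

Fix an instance $I$ of $\mathrm{CSP}(\Gamma)$ with variable set $Y$, and fix an optimal solution of its basic \textsc{sdp}. Put $c=\sdp(I)$ and $s=\fair(I)$. By the minimax theorem, there is a distribution $w$ on the constraints of $I$ under which every assignment satisfies a random constraint with probability at most $s$. These fixed data may be taken to be algebraic numbers, so all sampling below can be done in polynomial time with negligible error. Fix also a small rational $\gamma>0$. An integer $m$ will be chosen later, depending only on these data.

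Let a unique game on $U\cup V$ be given, with $U$ and $V$ carrying the distributions of the ends of a random edge. For $y\in Y$, let $P_y$ be the product of the distribution on $V$ with $p_y^R$, and let $\Omega_y\subseteq V\times[q]^R$ be its support. A \emph{block of type $C$} is a random tuple $(\omega_y)_{y\in S_C}$ generated as follows:
\begin{enumerate}
\item Draw $u\in U$, and draw strings $z_y\in[q]^R$, for $y\in S_C$, jointly from $p_C^R$;
\item Obtain $z'_y$ from $z_y$ by resampling each coordinate from $p_y$ with probability $\gamma$;
\item Draw a random edge $uv_y$ at $u$, and set $\omega_y=(v_y,\,z'_y\circ\pi_{uv_y}^{-1})$;
\item With probability $\gamma$, \emph{refresh} $\omega_y$, that is, replace it by a new sample from $P_y$.
\end{enumerate}
Steps 2 to 4 are performed independently for each $y$. Note that $\omega_y$ has law $P_y$.

The weighted instance $W$ has a variable $(y,\omega)$, said to be of type $y$, for each $y\in Y$ and $\omega\in\Omega_y^m$. To draw a constraint of $W$, draw its type $C$ from $w$, draw $m$ independent blocks of type $C$, and impose $C$ on the variables $(y,(\omega_y^1,\dots,\omega_y^m))$. The soundness analysis follows \cite{Rag}, with a loss of a factor $m$ in the decoding.

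\begin{lemma}\label{lem:sound}
For every $m$ there is a $\xi\in(0,\gamma]$, independent of the game, with the following property. If the game has value at most $\xi$, then every assignment satisfies a random constraint of $W$ with probability at most $s+2\gamma$.
\end{lemma}
\begin{proof}
Identify $[q]$ with the vertices of the probability simplex $\Delta\subset\R^q$, and view the assignment as a family of maps $A_y:\Omega_y^m\to\Delta$. For $\bar u\in U^m$ and $z\in[q]^{m\times R}$, let $f_{y,\bar u}(z)$ be the expected value of $A_y$, given that Step 1 produced the vertices $\bar u$ and the strings $z$ for $y$. Let $\hat C:\Delta^{S_C}\to[0,1]$ be the multilinear extension of the indicator of $C$. The probability in question is
\[
\E_{\bar u}\,\E_{C\sim w}\,\E_{z\sim p_C^{m\times R}}\ \hat C\big((f_{y,\bar u}(z_y))_{y\in S_C}\big).
\]
By Step 2, each $f_{y,\bar u}$ is the image under $\mathcal T$ of a $\Delta$-valued function.

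Apply the invariance principle to each space $([q]^{S_C},p_C)$, taking for $\Psi$ the composition of $\hat C$ with nearest-point projections onto $\Delta$. Let $\tau$ be the least of the resulting constants. Suppose that $\bar u$ is such that all influences of all $f_{y,\bar u}$ are at most $\tau$. In the expansion of $f_{y,\bar u}$, replace $\mathbf 1[z_{j,i}=a]-p_y(a)$ by $\ip{g_{j,i}}{u_{y,a}}$, where the $g_{j,i}$ are independent standard Gaussian vectors. This substitution preserves the covariances within every constraint, and it does not depend on the constraint. Projecting the results onto $\Delta$ and sampling from them gives a random assignment for $I$. So the inner expectation for this $\bar u$ is at most $s+\gamma$.

It remains to bound the probability of a large influence. Fix $y$ and $j\in[m]$, and put $A_{y,\bar v}=\mathcal TA_y(\bar v,\cdot)$ for $\bar v\in V^m$. Let $\bar v_{-j}$ be the vertices produced by Steps 3 and 4 in the blocks other than $j$. Their law depends only on $\bar u_{-j}$. Influences are convex and do not increase under averaging, and a refreshed block has no influence. Hence
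\[
\Inf_{j,i}f_{y,\bar u}\le\E_{\bar v_{-j}}\,\E_{u_jv}\ \Inf_{j,\pi_{u_jv}(i)}A_{y,(\bar v_{-j},v)},
\]
where $u_jv$ is a random edge at $u_j$. Now draw $\bar u_{-j}$ and $\bar v_{-j}$ once, and label the vertices of the game independently. Give $u\in U$ the label $i$ with probability at least $\gamma\Inf_{j,i}f_{y,(\bar u_{-j},u)}$, and give $v\in V$ the label $i$ with probability at least $\gamma\Inf_{j,i}A_{y,(\bar v_{-j},v)}$. This is possible because the influences sum to at most $1/\gamma$. By the last display,
\[
\xi\ge\gamma^2\,\E_{\bar u}\sum_i(\Inf_{j,i}f_{y,\bar u})^2 .
\]
Summing over $y$ and $j$, we find that some influence exceeds $\tau$ with probability at most $|Y|m\xi/(\gamma\tau)^2$. This is at most $\gamma$ for small $\xi$.
\end{proof}

Suppose instead that a labeling $\Lambda$ satisfies at least a fraction $1-\gamma$ of the edges. Call a block of type $C$ \emph{happy} if the values obtained from its entries by the rule $(v,z)\mapsto z_{\Lambda(v)}$ satisfy $C$. Coordinate $\Lambda(u)$ of the strings in Step 1 satisfies $C$ with probability at least $c$, and each later step interferes with probability at most $k\gamma$. So a block is happy with probability at least $c-3k\gamma$. Call a constraint of $W$ \emph{bad} if fewer than $(c-3k\gamma-2\gamma)m$ of its blocks are happy.

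A \emph{chain} is a random sequence of constraints of $W$, generated from a starting variable. At each step we draw a constraint of a prescribed type, conditioned on containing the current variable. We then move to another variable of this constraint, again of a prescribed type. Choose $n_1$ with $(1-\gamma)^{n_1}\le\gamma$.

\begin{lemma}\label{lem:chain}
For every starting variable, all prescribed types and every $n>n_1$, the $n$-th constraint of a chain is bad with probability at most $\zeta:=\exp(-2\gamma^2m)$.
\end{lemma}
\begin{proof}
The $m$ positions evolve independently. In a given position, each step refreshes the outgoing entry with probability $\gamma$, independently of the past. Conditioned on the time of the first such refresh, the current entry has law $P_y$ from then on, where $y$ is its type. Each later block therefore has its unconditional law. It follows that the blocks of the $n$-th constraint are independently happy with probability at least $c-3k\gamma-\gamma$, and Hoeffding's inequality finishes the proof.
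\end{proof}

\subsection{Sparsification and repair}

Let $n_0$ be the number of variables of $W$, and let $N=n_0^2$. By taking disjoint copies of the game we may assume that $N$ is large. Replace each variable $(y,\omega)$ by $\lceil NP_y^m(\omega)\rceil+n_0$ copies, which gives at most $(|Y|+2)N$ copies in all. Draw $dN$ independent constraints of $W$, and in each of them replace every variable by a uniformly random copy. Here $d\ge2$ is a fixed integer with $2\gamma^2d>(|Y|+2)\log q$.

A sampled constraint contains a given copy with probability at most $1/N$, and two given copies with probability at most $1/(Nn_0)$. In what follows, paths and cycles are taken in the incidence graph of constraints and variables. The expected number of cycles through exactly $n$ constraints is at most $(dk)^n\sqrt N$. Put
\[
L=\Big\lfloor\frac{\log N}{8\log(dk)}\Big\rfloor,
\]
and delete every constraint that lies on a cycle through at most $2L$ constraints. The expected number of deletions is $O(L^2N^{3/4})=o(N)$. Let $I'$ be the resulting instance. The \emph{distance} between two of its constraints is half their distance in its incidence graph. Let $r=\lceil1/\gamma\rceil$.

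\begin{lemma}\label{lem:forest}
If $m$ is a large enough constant, depending only on $I$ and $\gamma$, and $\Lambda$ is as above, then with probability $1-o(1)$ the constraints of $I'$ within distance $r$ of a bad constraint span a forest.
\end{lemma}
\begin{proof}
Suppose that they contain a cycle. It has more than $2L$ constraints, so it contains a path through constraints $C_1,\dots,C_L$. Let $D=n_1+2r+2$ and $l=\lfloor L/D\rfloor$. For $1\le i\le l$, add a shortest path from $C_{iD}$ to a nearest bad constraint $B_i$. The union has at most $2L$ constraints, and as a graph it has radius at most $L+2r$. Since $I'$ has no short cycles, it is a tree when $N$ is large.

Root this tree at $C_1$, and cut the main path just after each $C_{iD+r}$ with $1\le i<l$. The $i$-th added path meets the main path only between $C_{iD-r}$ and $C_{iD+r}$. So $B_i$ lies in the $i$-th piece. Moreover, for $i\ge2$, the path to $B_i$ from the variable at which this piece is attached contains at least $D-2r>n_1$ constraints.

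We bound the expected number of such trees among the sampled constraints. The \emph{shape} of a tree records its rooted structure, its main path, the positions of the $B_i$, and the types of its constraints and shared variables. There are at most $K^L$ shapes, where $K$ depends only on $I$. Fix a shape with $n\le2L$ constraints. There are at most $(dN)^n$ ways to say which samples form it. Reveal these samples outwards from the root, one piece after another. Each sample after the first has the prescribed type and contains the prescribed copy with probability at most $1/N$. Given that it does, it is distributed as the next constraint of a chain. By Lemma \ref{lem:chain}, the requirement that $B_i$ be bad contributes a further factor $\zeta$ for each $i\ge2$, whatever the earlier pieces are. The expected number of trees is therefore at most
\[
N\,K^Ld^{2L}\zeta^{\,l-1}.
\]
Here $N\le(dk)^{8(L+1)}$ and $l\ge L/D-1$, and none of $K,d,D$ depends on $m$. For large enough $m$ the bound is $o(1)$.
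\end{proof}

\begin{theorem}\label{thm:hard}
Assume the \textsc{ugc}. Let $\Gamma$ be a finite constraint language, let $I$ be an instance of $\mathrm{CSP}(\Gamma)$, and let $\delta>0$. Given an instance $I'$ of $\mathrm{CSP}(\Gamma)$, it is NP-hard under randomized reductions to distinguish between
\[
\fair(I')\ge\sdp(I)-\delta\qquad\text{and}\qquad\fair(I')\le\fair(I)+\delta .
\]
\end{theorem}
\begin{proof}
Take $\gamma\le\delta/(3k+3)$, then $m$ as in Lemma \ref{lem:forest}, and then $\xi$ as in Lemma \ref{lem:sound}. We apply the construction to the games that the \textsc{ugc} provides for this $\xi$. It takes polynomial time.

Suppose that the game has value at most $\xi$. An assignment to the copies induces a random assignment for $W$. By Lemma \ref{lem:sound}, it satisfies each sampled constraint with probability at most $s+2\gamma$. By Hoeffding's inequality, a union bound and the choice of $d$, with probability $1-o(1)$ no assignment satisfies more than a fraction $s+3\gamma$ of the samples. With probability $1-o(1)$ only $o(N)$ samples are deleted. Hence $\fair(I')\le s+4\gamma$.

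Suppose now that the game has value at least $1-\xi$, and that the conclusion of Lemma \ref{lem:forest} holds. We define two random assignments. The distributions $p_C$ have consistent marginals, so they can be glued along the forest. This gives a random assignment $x$ that has law $p_C$ on each constraint of type $C$ in the forest. To define $x'$, choose $j\in[m]$ uniformly, and give every copy of $(y,\omega)$ the value $z_{\Lambda(v)}$, where $\omega^j=(v,z)$. Then $x'$ satisfies each constraint that is not bad with probability at least $c-(3k+2)\gamma$.

Choose $\rho\in\{1,\dots,r\}$ uniformly and independently. Use $x$ on all variables of constraints at distance less than $\rho$ from the set of bad constraints, and use $x'$ elsewhere. A constraint at distance less than $\rho$ lies in the forest and sees only $x$. A constraint at distance greater than $\rho$ is not bad and sees only $x'$. A fixed constraint is at distance exactly $\rho$ with probability at most $\gamma$. So every constraint is satisfied with probability at least $c-(3k+3)\gamma$.
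\end{proof}

The value $\sdp(I)\ge\fair(I)\ge q^{-k}$ can be computed in polynomial time to any fixed accuracy. Combining this with Theorems \ref{thm:main}, \ref{thm:gap} and \ref{thm:hard}, we obtain the following:

\begin{corl}\label{cor:threshold}
Assume the \textsc{ugc} and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every finite language $\Gamma$, the infimum of the factors within which the number $\fc(I)$ can be approximated in randomized polynomial time is $\sup_I\sdp(I)/\fair(I)$. For formulas with at most two literals per clause, it is exactly $1/\beta$.

\hfill\qedsymbol
\end{corl}

\section{Conclusion}

We determined the integrality gap of the unweighted gauge dual of \textsc{max 2-sat}, and, under the assumptions of Corollary \ref{cor:threshold}, its approximation threshold. Both are strictly smaller than for the weighted dual. Restricting a gauge dual to unit weights can therefore change its approximability, although the basic semidefinite program remains optimal.

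Several questions are left open. We know the exact tradeoff between $\sdp(F)$ and $\fair(F)$ for $\sdp(F)\ge11/12$, but not over the whole range, and it would be interesting to see where unit clauses begin to affect it. Corollary \ref{cor:threshold} gives no explicit constant for other languages, and the fractional dicut covers of \cite{BCST} are a natural next case. Finally, the sparsification in Section \ref{sec:opt} is random, and a deterministic replacement would weaken the hypothesis $\mathrm{NP}\not\subseteq\mathrm{BPP}$ to $\mathrm P\ne\mathrm{NP}$ for deterministic algorithms.

\end{document}
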